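\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{How Few Points the Growth Function Needs\\ in the Vapnik--Chervonenkis Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Vapnik--Chervonenkis theorem bounds the probability of a uniform deviation by a value of the growth function times an exponential tail. Devroye obtained the optimal exponent $2n\varepsilon^2$ with the growth function evaluated at $n^2$ points. Iosevich, Vagharshakyan and Wyman recently proposed a bound with $n$ points, a normal tail and an additive Berry--Esseen term.

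We determine how far the number of points can be lowered. With $N$ points, where $1\ll n\varepsilon^2\ll N\ll n\varepsilon$, and with no additive term, the best factor in front of the normal tail is $\exp((4+o(1))n^2\varepsilon^4/N+o(1))$. An explicit formula covers the whole range up to $N=4n\varepsilon$. The lower bound comes from a two-level random family of sets, and the matching upper bound holds for all families and all distributions.
\end{abstract}

\section{Introduction}

The theorem of Vapnik and Chervonenkis \cite{VC} is the basic quantitative result of statistical learning. It says that, as far as deviations of empirical probabilities are concerned, a family of events behaves like a finite family whose size is a value of its growth function.

An estimate of this kind has two ingredients: a tail bound for one event, and a number of points at which the growth function is evaluated. In the classical argument, a better tail is paid for with more points. In this paper we fix the tail at its normal approximation and ask how few points suffice.

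Throughout, $x_1,\dots,x_n$ is an independent sample from a probability space $(X,\mathcal B(X),P)$, and $d_n(A)$ is the fraction of the sample that lies in $A$. Families $S\subset\mathcal B(X)$ are nonempty and, to avoid questions of measurability, countable. Put
$$
B_n(S)=P\Big(\sup_{A\in S}|d_n(A)-P(A)|>\varepsilon\Big).
$$
The growth function $m_k(S)$ is the largest number of distinct traces of $S$ on a set of at most $k$ points.

\begin{theorem}[Vapnik--Chervonenkis \cite{VC}]\label{thm:vc}
If $n\varepsilon^2\ge2$, then
$$
B_n(S)\le 4m_{2n}(S)e^{-n\varepsilon^2/8}.
$$
\end{theorem}

A much longer auxiliary sample recovers the exponent of Hoeffding's inequality.

\begin{theorem}[Devroye \cite{Devroye}]\label{thm:devroye}
For $\varepsilon>0$,
$$
B_n(S)\le 4e^{4\varepsilon+4\varepsilon^2}m_{n^2}(S)e^{-2n\varepsilon^2}.
$$
\end{theorem}

Iosevich, Vagharshakyan and Wyman \cite{IVW} state the refinement
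\begin{equation}\label{eq:ivw}
B_n(S)\le m_n(S)\left(\frac{e^{-2n\varepsilon^2}}{\varepsilon\sqrt{2\pi n}}+\frac{0.4748}{\sqrt n}\right).
\end{equation}
To measure how far such a bound can be improved, we drop the additive term and let the number of points vary. Define $R=R(n,\varepsilon,N)$ as the least number such that
\begin{equation}\label{eq:R}
B_n(S)\le R\cdot m_N(S)\,\frac{e^{-2n\varepsilon^2}}{\varepsilon\sqrt{2\pi n}}
\end{equation}
for every probability space and every family $S$. It is nonincreasing in $N$.

The answer involves one special function. For $\theta>0$ let
$$
\sigma(\theta)=\frac1\theta\log\frac{e^\theta-1}{\theta}-\frac1\theta+\frac1{e^\theta-1}.
$$
This function increases strictly from $0$ to $1$, and $\sigma(\theta)\sim\theta/8$ as $\theta\to0$. Set
$$
f(0)=1,\qquad f(s)=\frac{8s}{\sigma^{-1}(s)}\quad(0<s<1),\qquad f(1)=0.
$$
Then $f$ is continuous on $[0,1]$ and positive on $[0,1)$.

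\begin{theorem}\label{thm:main}
Let $\varepsilon$ and $N$ depend on $n$ in such a way that
$$
n\varepsilon^2\to\infty,\qquad \frac{N}{n\varepsilon^2}\to\infty,\qquad N\le4n\varepsilon.
$$
Then
\begin{equation}\label{eq:main}
\log R(n,\varepsilon,N)=\frac{4n^2\varepsilon^4}{N}\left(f\Big(\frac N{4n\varepsilon}\Big)+o(1)\right)+o(1).
\end{equation}
The lower bound in \eqref{eq:main} is attained on finite probability spaces.
\end{theorem}

\begin{remark}\label{rem:threshold}
Let $\varepsilon\to0$ and $n\varepsilon^2\to\infty$. The critical number of points changes its form at $\varepsilon=n^{-1/3}$.
\begin{enumerate}
\item[(i)] If $n\varepsilon^3\to0$ and $N\sim cn^2\varepsilon^4$ with $c>0$ fixed, then $R\to e^{4/c}$. By monotonicity, \eqref{eq:R} holds with the factor $1+o(1)$ if and only if $N/(n^2\varepsilon^4)\to\infty$.
\item[(ii)] If $n\varepsilon^3\to\infty$ and $N\sim4sn\varepsilon$ with $0<s<1$ fixed, then $\log R\sim8n\varepsilon^3/\sigma^{-1}(s)$. For $N\ge4n\varepsilon$ one has $R\le e^{o(n\varepsilon^3)}$.
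\end{enumerate}
\end{remark}

\section{Preliminaries}

In this section $S$ is finite. We write $m_k=m_k(S)$ and
$$
\nu(A)=n\big(d_n(A)-P(A)\big),\qquad g_r(p)=p^{1/r}+(1-p)^{1/r}-1.
$$

\subsection{Growth function and packing numbers}

\begin{definition}
A list of points partitions a family $V$ into \emph{cells}, each consisting of the sets with a given trace. For a probability measure $Q$, we denote by $\Delta_V(T)$ the expected number of cells for $T$ independent $Q$-distributed points. The family $V$ is \emph{$\delta$-separated} under $Q$ if $Q(A\triangle A')\ge\delta$ for all distinct $A,A'\in V$. The number $M(\delta)$ is the largest size of a subfamily of $S$ that is $\delta$-separated under some $Q$.
\end{definition}

We use three known facts. For $0<\beta\le1$,
\begin{align}
M(\beta)&\le m_N\quad\text{if }\beta N\ge2\log m_N,\label{eq:pack1}\\
m_k&\le M(\beta)\,(e/\beta)^{\beta k},\label{eq:pack2}\\
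M(\beta)&\le e(d+1)(2e/\beta)^d,\label{eq:pack3}
\end{align}
where $d$ is the VC dimension of $S$. For \eqref{eq:pack1}, note that $N$ random points would fail to distinguish $m_N+1$ separated sets with probability less than $m_N^2e^{-\beta N}\le1$. For \eqref{eq:pack2}, take a maximal $\beta$-separated subfamily under the uniform measure on $k$ points, and bound the size of a Hamming ball of radius $\beta k$. Inequality \eqref{eq:pack3} is Haussler's theorem \cite{Haussler}.

The next lemma compares packings at different scales. A family with few traces has a large subfamily whose members differ mainly inside a small region, and conditioning on that region magnifies their distances.

\begin{lemma}\label{lem:zoom}
Let $V\subset S$ be $\delta$-separated under $Q$, and suppose that $\Delta_V(T)\le e^H$, where $T\ge1$ and $H>0$. Then
$$
\#V\le8e^{2H}M\left(\Big(\frac{\delta T}{32H}\Big)^2\right).
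$$
\end{lemma}

\begin{proof}
For nonempty $U\subset V$, let $p_U(x)$ be the fraction of members of $U$ that contain $x$. Call $U$ large if $\#U\ge\frac14e^{-2H}\#V$. Choose a large $U$ that minimizes $\kappa=\int g_2(p_U)\,dQ$.

Let $\Phi_t$ be the expected sum of $(\#U'/\#V)^{1/2}$ over the cells $U'$ of $V$ for $t$ random points. For $t\le T$ we have $1\le\Phi_t\le e^H$, and the cells that are not large contribute at most $1/2$ to $\Phi_t$. A new point $x$ multiplies the contribution of $U'$ by $1+g_2(p_{U'}(x))\ge1$. Hence $\Phi_{t+1}\ge(1+\kappa/2)\Phi_t\ge e^{\kappa/4}\Phi_t$, which gives $\kappa\le4H/T$.

Put $\eta=\min(p_U,1-p_U)$ and $\rho=8H/T$. Since $g_2(p_U)\ge\sqrt\eta/2$, we have $\int\sqrt\eta\,dQ\le\rho$. Thus $W=\{\sqrt\eta>\delta/(8\rho)\}$ satisfies
$$
Q(W)\le\frac{8\rho^2}\delta,\qquad\int_{X\setminus W}\eta\,dQ\le\frac\delta8.
$$
The last integral is the average over $A\in U$ of $Q((A\triangle A_*)\setminus W)$, where $A_*=\{p_U>1/2\}$. For at least half of the members of $U$, this quantity is therefore at most $\delta/4$. Any two such members differ inside $W$ on a set of measure at least $\delta/2$, so they are $\delta^2/(16\rho^2)$-separated under $Q(\cdot\mid W)$. Consequently $\#U\le2M(\delta^2/(16\rho^2))$, and the lemma follows because $U$ is large.
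\end{proof}

\subsection{Exponential moments}

Let $\psi_p(\theta)=\log(1-p+pe^\theta)-p\theta$. With $p_\theta=pe^\theta/(1-p+pe^\theta)$ one has $\psi_p''(\theta)=p_\theta(1-p_\theta)$. In particular, for $\theta\ge0$,
\begin{equation}\label{eq:psi}
0\le\psi_p(\theta)\le\frac{\theta^2}8,\qquad\psi_p(\theta)\le\frac{\theta^2e^\theta}2\,p(1-p).
\end{equation}
The first bound is Hoeffding's lemma \cite{Hoeffding}. Differentiation in $p$ shows that
\begin{equation}\label{eq:sigma}
\max_{0\le p\le1}\psi_p(\theta)=\theta\sigma(\theta),\quad\text{attained at }p=\frac1\theta-\frac1{e^\theta-1}.
\end{equation}
The monotonicity of $\sigma$ follows, since $\psi_p(0)=0$ and $\psi_p$ is strictly convex for $0<p<1$.

For $\lambda>0$ and nonempty $V\subset S$, define
$$
Z(V)=\E\max_{A\in V}\exp\big(\lambda\nu(A)-n\psi_{P(A)}(\lambda)\big)\ge1.
$$
This is the Shtarkov sum \cite{Shtarkov} of the exponentially tilted laws of the sample.

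\begin{lemma}\label{lem:compare}
Let $r\ge1$ and $0\le q\le1$ satisfy
\begin{equation}\label{eq:onepoint}
(1-p+pe^{r\lambda})^{1/r}-(1-p+pe^\lambda)\le q\,g_r(p)\qquad(0\le p\le1).
\end{equation}
Draw $\xi$ from $\mathrm{Bin}(n,q)$, and then draw $\xi$ independent points from $P$. Then
$$
Z(V)\le\E\sum_U(\#U)^{1/r},
$$
where $U$ runs over the cells of $V$ for these points.
\end{lemma}

\begin{proof}
Put $\beta=e^\lambda-1$. Vectors in $[0,\infty)^V$ are multiplied coordinatewise, and $\|\cdot\|$ is the $\ell^r$ norm. For $x\in X$ define vectors $e_x$ and $\ell_x$ by
$$
e_x(A)=\one_A(x),\qquad\ell_x(A)=\frac{1+\beta\one_A(x)}{1+\beta P(A)}.
$$
With $x$ distributed according to $P$, consider the operators
\begin{align*}
\Theta_1F(w)&=\E F(w\ell_x),\\
\Theta_2F(w)&=(1-q)F(w)+q\,\E\big[F(we_x)+F(w(1-e_x))\big].
\end{align*}
They are linear, they preserve order, and they commute.

We claim that $\Theta_1F\le\Theta_2F$ for $F=\|\cdot\|$. Let
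$$
h(w)=\E\big[\|we_x\|+\|w(1-e_x)\|-\|w\|\big].
$$
This is nondecreasing in each coordinate of $w$, because $u+v-(u^r+v^r)^{1/r}$ is nondecreasing in $u,v\ge0$. Given $w\ne0$, put $w'(A)=w(A)/(1+\beta P(A))$. Let $\pi$ be the probability vector proportional to $(w')^r$, and let $p(x)=\pi\{A:x\in A\}$. Then
$$
\|w\ell_x\|=\|w'\|\big(1-p(x)+p(x)e^{r\lambda}\big)^{1/r},
$$
while Jensen's inequality gives
$$
\|w\|\ge\|w'\|\sum_A\pi(A)\big(1+\beta P(A)\big)=\|w'\|\,\E\big(1+\beta p(x)\big).
$$
By \eqref{eq:onepoint},
$$
\Theta_1F(w)-\|w\|\le q\|w'\|\,\E g_r(p(x))=qh(w')\le qh(w)=\Theta_2F(w)-\|w\|.
$$
This proves the claim. Replacing one factor at a time, we get $\Theta_1^nF\le\Theta_2^nF$. At $w=(1,\dots,1)$, the left side is $\E\|\ell_{x_1}\cdots\ell_{x_n}\|\ge Z(V)$, and the right side is $\E\sum_U(\#U)^{1/r}$.
\end{proof}

\subsection{Normal approximation and chaining tools}

We need the following special case of Cram\'er's theorem \cite[Chapter VIII]{Petrov}.

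\begin{theorem}[Cram\'er]\label{thm:cramer}
If $\xi$ has law $\mathrm{Bin}(m,1/2)$, $x\to\infty$ and $x=o(\sqrt m)$, then
$$
P\Big(\Big|\xi-\frac m2\Big|>\frac{x\sqrt m}2\Big)=\frac{2+o(1)}{x\sqrt{2\pi}}\exp\Big(-\frac{x^2}2+O\Big(\frac{x^4}m\Big)\Big).
$$
\end{theorem}

The two parts of the next statement are \cite[Lemma 2.3.7]{VW} and \cite[Theorem 8.1.6]{Vershynin}.

\begin{theorem}[Symmetrization and Dudley's inequality]\label{thm:dudley}
Let $\chi_1,\dots,\chi_n$ be independent uniform signs, independent of the sample.
\begin{enumerate}
\item[(i)] If $\mathcal C$ is a finite family of sets of probability at most $\delta$, and $x\ge\sqrt{8n\delta}$, then
$$
P\Big(\max_{B\in\mathcal C}|\nu(B)|>x\Big)\le4P\Big(\max_{B\in\mathcal C}\Big|\sum_i\chi_i\one_B(x_i)\Big|>\frac x4\Big).
$$
\item[(ii)] Let $\mathcal T\subset\mathbb R^n$ be a finite set that contains $0$, lies in the Euclidean ball of radius $b$ about $0$, and has covering numbers $\mathcal N(v)$. For an absolute constant $C$ and every $u>0$, with probability at least $1-2e^{-u^2}$,
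$$
\max_{t\in\mathcal T}\Big|\sum_i\chi_it_i\Big|\le C\Big(\int_0^b\sqrt{\log\mathcal N(v)}\,dv+ub\Big).
$$
\end{enumerate}
\end{theorem}

\section{Proof of Theorem \ref{thm:main}}

Set
$$
D=2n\varepsilon^2,\quad\lambda=4\varepsilon,\quad\Lambda=\frac ND,\quad s=\frac N{\lambda n},\quad a=\frac D\Lambda,\quad\tau=\frac{e^{-D}}{\sqrt{\pi D}}.
$$
The hypotheses say that $D\to\infty$, $\Lambda\to\infty$ and $s\le1$. The normal tail in \eqref{eq:R} is $\tau$, and we must prove that
$$
\log R=af(s)+o(1+a).
$$
We will often use the relations
\begin{equation}\label{eq:relations}
n\lambda^2=8D,\quad\lambda n\varepsilon=2D,\quad\lambda=\frac{8s}\Lambda,\quad\lambda D=8sa,\quad n=\frac{D\Lambda^2}{8s^2}.
\end{equation}

Fix $0<\gamma<1/4$; it will tend to zero at the end. Constants may depend on $\gamma$, all estimates are uniform in $S$ and $P$, and $n$ is always large. When we distinguish cases, we pass to subsequences.

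\subsection{The lower bound}

By Theorem \ref{thm:cramer}, a single set of probability $1/2$ gives $\log R\ge-o(1+a)$. This suffices when $N>D^3$, since then $a\to0$. It also suffices, in the limit $\gamma\to0$, when $s>1-\gamma$, since $f$ is continuous and $f(1)=0$. We therefore assume that $N\le D^3$ and $s\le1-\gamma$.

The idea is easiest to see for small $s$. Take almost $e^D$ independent sets of probability $1/2$. Give each its own region of probability $\rho$, and allow it to be modified there in almost $e^D$ ways. The best modification adds about $\sqrt{Dn\rho/2}$ sample points to the set, which multiplies the deviation probability by $e^{2D\sqrt\rho}$. If the regions are in general position, the growth function is multiplied only by $e^{N\rho}$. The maximum of $2D\sqrt\rho-N\rho$ is $D^2/N=a$.

\medskip\noindent\emph{The parameters.}
Let $\theta=\sigma^{-1}(s)$, let $p$ be the maximizer in \eqref{eq:sigma}, and put
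$$
I=\theta(p_\theta-p)-\psi_p(\theta)=\theta(p_\theta-p-s).
$$
This is the relative entropy of Bernoulli$(p_\theta)$ with respect to Bernoulli$(p)$. Since $\theta$ is bounded, $p$ and $p_\theta$ stay away from $0$ and $1$. Hence $\theta\asymp p_\theta-p\asymp s$ and $I\asymp s^2$. Define
$$
L=\lfloor e^{(1-\gamma)D}\rfloor,\quad J=\lfloor e^{(1-2\gamma)D}\rfloor,\quad\rho=\frac{(1-3\gamma)D}{nI},\quad G=n\rho(p_\theta-p).
$$
By \eqref{eq:relations},
$$
\rho\asymp\Lambda^{-2},\qquad n\rho\asymp D/s^2,\qquad G\asymp\sqrt{Dn\rho},\qquad\lambda G\asymp a,
$$
and
\begin{equation}\label{eq:gain}
\lambda G-N\rho=\lambda n\rho\,(p_\theta-p-s)=(1-3\gamma)\frac{\lambda D}\theta=(1-3\gamma)af(s).
\end{equation}

\medskip\noindent\emph{The family.}
Let $X$ have $k=\lceil e^{D^2}\rceil$ points. Choose random subsets $A_i,W_i$ $(i\le L)$ and $F_j$ $(j\le J)$. Each point joins $A_i$ with probability $1/2$, joins $W_i$ with probability $\rho$, and joins $F_j$ with probability $p$, all independently. Let $S$ consist of the sets
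$$
A_{ij}^+=(A_i\setminus W_i)\cup(W_i\cap F_j),\qquad A_{ij}^-=(A_i\setminus W_i)\cup(W_i\setminus F_j).
$$

On a fixed set $X'$ of at most $N$ points, the number of traces is at most
$$
\sum_{i=1}^L\min\big(2J,\,2^{\#(X'\cap W_i)}\big).
$$
The summands are independent, lie in $[0,2J]$, and have means at most $(1+\rho)^N\le e^{N\rho}$. By Chernoff's bound, the sum exceeds $(1+1/D)Le^{N\rho}$ with probability at most $\exp(-L/(6JD^2))\le\exp(-e^{\gamma D/2})$. There are at most $e^{2D^5}$ choices of $X'$. Thus, with probability tending to one,
\begin{equation}\label{eq:growth}
m_N(S)\le(1+1/D)\,Le^{N\rho}.
\end{equation}

\medskip\noindent\emph{The measure.}
We perturb the uniform measure so that any four of the sets $A_i,W_i,F_j$ become exactly independent, with the prescribed probabilities.

Standardize the indicator of each of these sets by its prescribed mean and variance. Let $\phi_\alpha$ run over the products of at most four distinct standardized indicators, with $\phi_0=1$. There are at most $e^{4D}$ such functions, and each is bounded by $\rho^{-2}=O(D^8)$. The matrix
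$$
\Gamma_{\alpha\alpha'}=\frac1k\sum_{x\in X}\phi_\alpha(x)\phi_{\alpha'}(x)
$$
has the identity as its expectation, and its entries have variance at most $\rho^{-4}/k$. By Chebyshev's inequality, with probability tending to one every entry is within $k^{-1/3}$ of its expectation. Fix an outcome for which this and \eqref{eq:growth} hold.

Let $\mathbf e$ be the unit vector with index $0$. By the Neumann series, the system $\Gamma z=\mathbf e$ has a solution with $\|z-\mathbf e\|_1\le2e^{4D}k^{-1/3}=o(\rho^2)$. Hence
$$
P(\{x\})=\frac1k\sum_\alpha z_\alpha\phi_\alpha(x)
$$
is positive. It has total mass one, and $\int\phi_\alpha\,dP=0$ for $\alpha\ne0$. These identities give the required probabilities and independence. From now on only the sample is random.

\medskip\noindent\emph{The deviation probability.}
Let $w_i$ be the number of sample points in $W_i$, and let
$$
\xi_i=nd_n(A_i\setminus W_i)-\frac{n-w_i}2.
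$$
Put $t=D^{1/4}\sqrt{n\rho}$ and $y=n\varepsilon-G+t$. Note that $t=o(G)$, $t=o(n\rho)$ and $G/(n\varepsilon)\asymp1/\Lambda$. Let $E_i$ be the event $|\xi_i|>y$. Let $E_i'\subset E_i$ be the event that, in addition, $|w_i-n\rho|\le t$ and some $W_i\cap F_j$ contains at least $p_\theta w_i$ sample points. For such a $j$,
$$
\nu(A_{ij}^+)\ge\xi_i+G+(p_\theta-\tfrac12)(w_i-n\rho)\ge\xi_i+G-t,
$$
and likewise $\nu(A_{ij}^-)\le\xi_i-G+t$. Thus $E_i'$ forces a deviation larger than $\varepsilon$.

By Chebyshev's inequality, $|w_i-n\rho|\le t$ with probability $1-o(1)$. Given such a value of $w_i$, the variable $\xi_i$ is a centered $\mathrm{Bin}(n-w_i,1/2)$ variable, and
$$
\frac{2y^2}{n-w_i}=D-\lambda(G-t)+O(D\Lambda^{-2})=D-\lambda G+o(a).
$$
Since $D^2/n=o(a)$, Theorem \ref{thm:cramer} shows that $E_i$ has conditional probability $\tau e^{\lambda G+o(1+a)}$.

Condition further on which sample points belong to $A_i$ and to $W_i$. The numbers of sample points in $W_i\cap F_j$, $j\le J$, are then pairwise independent with law $\mathrm{Bin}(w_i,p)$. By the central limit theorem, $\mathrm{Bin}(w_i,p_\theta)$ gives mass at least a constant $c>0$ to $[p_\theta w_i,\,p_\theta w_i+\sqrt{w_i}]$. Changing measure, we see that each count is at least $p_\theta w_i$ with probability at least
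$$
c\exp(-w_iI-\theta\sqrt{w_i})=e^{-(1-3\gamma+o(1))D}.
$$
The expected number of successful $j$ therefore tends to infinity. By Chebyshev's inequality, there is one with probability $1-o(1)$. Altogether,
$$
P(E_i')\ge\tau e^{\lambda G-o(1+a)}.
$$

The events $E_i$ are pairwise independent. By Hoeffding's inequality, $P(E_i)\le2e^{-2y^2/n}=e^{-(1-o(1))D}$. Since $L\le e^{(1-\gamma)D}$, Bonferroni's inequality yields
$$
B_n(S)\ge\sum_iP(E_i')-L^2e^{-(2-o(1))D}\ge L\tau e^{\lambda G-o(1+a)}.
$$
With \eqref{eq:growth} and \eqref{eq:gain}, this gives $\log R\ge(1-3\gamma)af(s)-o(1+a)$. Letting $\gamma\to0$ proves the lower bound.

\subsection{The upper bound}

By monotone convergence we may take $S$ finite. If $m_N\tau\ge1$ there is nothing to prove, so we assume that
\begin{equation}\label{eq:small}
\log m_N\le\log(1/\tau)=(1+o(1))D\le2D.
\end{equation}
Since $2^{\min(d,N)}\le m_N$, the VC dimension $d$ is $O(D)$. The family of complements has the same growth function as $S$, so it is enough to bound upper deviations and double the result.

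We first show that \eqref{eq:small} controls $S$ at much finer scales than $N$ points can resolve directly.

\begin{lemma}\label{lem:scales}
For each fixed $x>0$, we have $\log M(\Lambda^{-x})=O(D)$, and $\log m_k=O(D)$ for $k\le D\Lambda^x$.
\end{lemma}

\begin{proof}
By \eqref{eq:pack1} and \eqref{eq:small},
\begin{equation}\label{eq:base}
M(4/\Lambda)\le m_N,
\end{equation}
so the first assertion holds for $x<1$. Suppose that it holds for some $x$, and put $T=\lceil D\Lambda^{0.9x}\rceil$. By \eqref{eq:pack2}, $\log m_T\le CD$ for some constant $C$. Apply Lemma \ref{lem:zoom} with $H=CD$ and $\delta=\Lambda^{-1.3x}$. Since $(\delta T/(32H))^2\asymp\Lambda^{-0.8x}$ exceeds $\Lambda^{-x}$, the first assertion holds for $1.3x$. Finitely many iterations give both assertions for any fixed exponent.
\end{proof}

Put
$$
K=\lfloor\Lambda^{1/10}\rfloor,\qquad\delta_0=\frac1{K\Lambda^2},\qquad\delta_1=\Lambda^{-4/5}.
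$$

\begin{lemma}\label{lem:residual}
Let $Q$ be a probability measure and let $\delta_0\le\delta\le1/K$. Let $\mathcal C$ consist of the sets $A\setminus A'$ with $A,A'\in S$ and $Q(A\setminus A')\le\delta$.
\begin{enumerate}
\item[(i)] Let $\mu_j$ be the largest number of points that a member of $\mathcal C$ contains, out of $j$ independent $Q$-distributed points. For each $j$, with probability at least $1-e^{-5D}$,
$$
\mu_j\le\frac{C(D+jK\delta)}{\log\Lambda}.
$$
\item[(ii)] If $Q=P$, then with probability at least $1-e^{-4D}$,
$$
\max_{B\in\mathcal C}|\nu(B)|\le C\sqrt{\frac{nDK\delta}{\log\Lambda}}.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $j_0=\lceil D/(K\delta)\rceil$. Draw an array of independent points with $j_0$ rows and $K$ columns, and select one point uniformly and independently in each row. Let $t(B)$ and $c(B)$ count the array points and the selected points in $B$. Given the array, $K^{c(B)}$ has expectation at most $e^{t(B)}$. Since $Kj_0\le D\Lambda^3$, summing over traces and using Lemma \ref{lem:scales} gives
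$$
\E\max_{B\in\mathcal C}K^{c(B)}e^{-t(B)}\le m_{Kj_0}^2\le e^{CD}.
$$
Now choose $B$, as a function of the selected points, so that $c(B)=\mu_{j_0}$. The other points are independent of this choice, so $t(B)-c(B)$ has conditional mean at most $Kj_0\delta\le2D$. By Jensen's inequality,
$$
\E(K/e)^{\mu_{j_0}}\le e^{(C+2)D}.
$$
For $j\le j_0$ we have $\mu_j\le\mu_{j_0}$. For $j>j_0$, the quantity $j_0\mu_j/j$ is at most the average of the corresponding maxima over all subsamples of size $j_0$. By convexity it satisfies the same exponential moment bound. Markov's inequality now gives (i).

(ii) By \eqref{eq:relations}, $nK\delta\ge D/8$. So by (i), outside an event of probability $e^{-5D}$, the vectors $(\one_B(x_i))_{i\le n}$ have norm at most $b=C\sqrt{nK\delta/\log\Lambda}$. Approximating $A$ and $A'$ under the empirical measure shows that their covering numbers satisfy $\mathcal N(v\sqrt n)\le M(v^2/8)^2$. The logarithm of this bound is $O(D)$ for $v\ge\Lambda^{-2}$, by Lemma \ref{lem:scales}. It is $O(D\log(1/v))$ for smaller $v$, by \eqref{eq:pack3}. Hence the entropy integral is
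$$
O\Big(b\sqrt D+\Lambda^{-2}\sqrt{nD\log\Lambda}\Big)=O(b\sqrt D).
$$
Apply Theorem \ref{thm:dudley} with $u^2=5D$ and with $x$ a large multiple of $b\sqrt D$. The exceptional probability is at most $12e^{-5D}\le e^{-4D}$.
\end{proof}

\medskip\noindent\emph{Reduction to a net.}
Let $S_0$ be a maximal $\delta_0$-separated subfamily of $S$ under $P$. By Lemma \ref{lem:scales}, $\#S_0\le e^{C_0D}$ for a constant $C_0>0$. Since $\nu(A)-\nu(A')=\nu(A\setminus A')-\nu(A'\setminus A)$, Lemma \ref{lem:residual}(ii) gives
\begin{equation}\label{eq:net}
P\Big(\max_S\nu>n\varepsilon\Big)\le P\Big(\max_{S_0}\nu>y\Big)+e^{-4D},
\end{equation}
where now
$$
y=n\varepsilon\Big(1-\frac C{\Lambda\sqrt{\log\Lambda}}\Big),\qquad\lambda y=2D-o(a).
$$

Put $T=\lfloor\gamma N\rfloor$. Since $(\#S_0)^2e^{-\delta_1T}<1$, there are $T$ points that distinguish every pair $A,A'\in S_0$ with $P(A\triangle A')>\delta_1$. Fix such points, and let $\mathcal V$ be the collection of their cells in $S_0$. On each cell we can gain the normal prefactor over Markov's inequality.

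\begin{lemma}\label{lem:prefactor}
Uniformly over $V\in\mathcal V$,
$$
P\Big(\max_V\nu>y\Big)\le\frac\tau2\,e^{o(1+a)}Z(V).
$$
\end{lemma}

\begin{proof}
Write $Y=\max_V\nu$. By \eqref{eq:psi}, $n\psi_p(\lambda)\le D$, so
\begin{equation}\label{eq:markov}
\E e^{\lambda(Y-y)}\le e^{-D+o(a)}Z(V).
\end{equation}
If $a\ge\log^2D$, then $2\sqrt{\pi D}=e^{o(a)}$ and Markov's inequality suffices. We may thus assume that $\Lambda\ge D/\log^2D$.

Fix $A_0\in V$ and put $p=P(A_0)$. Suppose first that $|p-1/2|>D^{-1/4}$. Both $\lambda$ and $\delta_1$ are $o(D^{-1/4})$, so $\psi_{P(A)}''\le(1-D^{-1/2})/4$ on $[0,\lambda]$ for all $A\in V$. This improves \eqref{eq:markov} by a factor $e^{-\sqrt D}$, and Markov's inequality again suffices. We may therefore assume that $|p-1/2|\le D^{-1/4}$.

Draw $u_1,\dots,u_n$ from $P(\cdot\mid A_0)$ and $v_1,\dots,v_n$ from $P(\cdot\mid X\setminus A_0)$, all independently. Let $Y_k$ be the value of $Y$ on the sample $(u_1,\dots,u_k,v_{k+1},\dots,v_n)$, and let $b_k=\binom nkp^k(1-p)^{n-k}$. Given that $A_0$ contains $k$ sample points, $Y$ has the law of $Y_k$. Let
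$$
\mathcal I=\{k\in\mathbb Z:(1-\Lambda^{-1/4})n\varepsilon\le k-np\le2n\varepsilon\}.
$$
By Hoeffding's inequality, $P(\nu(A_0)>2n\varepsilon)\le e^{-4D}$. By Lemma \ref{lem:residual}(ii) with $\delta=\delta_1$, we have $Y-\nu(A_0)=O(n\varepsilon\Lambda^{-0.35})$ outside an event of probability $e^{-4D}$. Consequently,
\begin{equation}\label{eq:window}
P(Y>y)\le\E\sum_{l\in\mathcal I}b_l\one_{\{Y_l>y\}}+2e^{-4D}.
\end{equation}

Passing from $k-1$ to $k$ changes $\nu(A)$ by
$$
1-\one_{A_0\setminus A}(u_k)-\one_{A\setminus A_0}(v_k).
$$
Put $w=\lceil\sqrt n\log D\rceil$, and cover the integers within distance $w$ of $\mathcal I$ by $O(\sqrt D)$ blocks of length $w$. In each block, apply Lemma \ref{lem:residual}(i) to both conditional measures, with $\delta=3\delta_1$. Outside an event of probability $e^{-4D}$, we obtain
\begin{equation}\label{eq:linear}
\lambda|Y_{k+i}-Y_k-i|\le\zeta:=\frac{C\lambda(D+wK\delta_1)}{\log\Lambda}\qquad(k\in\mathcal I,\ |i|\le w).
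\end{equation}
Here $\lambda D\le8a$ and $\lambda wK\delta_1=O(\sqrt D\,\Lambda^{-0.7}\log D)=o(1)$. Thus $\zeta=o(1+a)$.

Suppose that \eqref{eq:linear} holds and that the sum in \eqref{eq:window} is not zero. Let $k$ be the least index in $\mathcal I$ with $Y_k>y$. For $l\ge k$,
$$
\frac{b_{l+1}}{b_l}=\frac{(n-l)p}{(l+1)(1-p)}\le1-(1-o(1))\lambda,
$$
so the sum in \eqref{eq:window} is at most $(1+o(1))b_k/\lambda$. On the other hand, the second differences of $\log b_l$ are $-(4+o(1))/n$ for $|l-k|\le w$. Pairing $i$ with $-i$ and using the inequality of arithmetic and geometric means, we get
\begin{align*}
\sum_lb_le^{\lambda(Y_l-y)}&\ge e^{-\zeta}\sum_{|i|\le w}b_{k+i}e^{\lambda i}\ge e^{-\zeta}\sum_{|i|\le w}\sqrt{b_{k+i}b_{k-i}}\\
&=e^{-\zeta}b_k\sum_{|i|\le w}e^{-(2+o(1))i^2/n}=(1+o(1))\,e^{-\zeta}b_k\sqrt{\pi n/2}.
\end{align*}
Since $\lambda\sqrt{\pi n/2}=2\sqrt{\pi D}$, taking expectations gives
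$$
P(Y>y)\le\frac{(1+o(1))e^\zeta}{2\sqrt{\pi D}}\,\E e^{\lambda(Y-y)}+3e^{-4D}.
$$
The lemma follows from \eqref{eq:markov} and $Z(V)\ge1$.
\end{proof}

\medskip\noindent\emph{Summation over the cells.}
Put
$$
\theta=\sigma^{-1}\big((1-4\gamma)s\big),\qquad r=\frac\theta\lambda,\qquad q=(1-3\gamma)\frac Nn.
$$
Then $\theta$ is bounded, $\theta\asymp\sigma(\theta)\asymp s$, and $r\asymp\Lambda\to\infty$.

We check \eqref{eq:onepoint}. By the mean value theorem, its left side satisfies
$$
e^{\lambda p+\psi_p(\theta)/r}-e^{\lambda p+\psi_p(\lambda)}\le e^\lambda\psi_p(\theta)/r.
$$
By \eqref{eq:psi} and \eqref{eq:sigma}, there is a constant $C_1\ge2$ such that
$$
\psi_p(\theta)\le\theta\sigma(\theta)\min\big(1,C_1p,C_1(1-p)\big)\le\theta\sigma(\theta)\frac{g_r(p)}{g_r(1/C_1)}.
$$
The second inequality holds because $g_r$ is concave, is symmetric about $1/2$, and vanishes at $0$. Since $g_r(1/C_1)\to1$ and $\lambda\sigma(\theta)=(1-4\gamma)N/n$, condition \eqref{eq:onepoint} holds for large $n$.

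Next we claim that every nonempty $U\subset S_0$ satisfies
\begin{equation}\label{eq:cell}
(\#U)^{1/r}\le e^{(1+o(1))D/r}\,\Delta_U(T),
\end{equation}
where $\Delta_U$ refers to $P$. Let $H=C_0D/r\asymp D/\Lambda$. If $\Delta_U(T)>e^H$, then \eqref{eq:cell} follows from $\#U\le e^{C_0D}$. Otherwise we apply Lemma \ref{lem:zoom}. The number $(\delta_0T/(32H))^2\asymp K^{-2}$ exceeds $4/\Lambda$, so \eqref{eq:base} and \eqref{eq:small} give
$$
\#U\le8e^{2H}m_N\le e^{(1+o(1))D}.
$$
Since $\Delta_U(T)\ge1$, this proves \eqref{eq:cell}.

Lemma \ref{lem:compare} and \eqref{eq:cell} yield
$$
\sum_{V\in\mathcal V}Z(V)\le e^{(1+o(1))D/r}\,\E\sum_{V\in\mathcal V}\sum_U\Delta_U(T),
$$
where $U$ runs over the cells of $V$ for the $\xi$ random points. The last expectation is the expected number of traces of $S_0$ on a list of $2T+\xi$ points: the $T$ fixed points, the $\xi$ random points, and $T$ further random points. By Chernoff's bound, $2T+\xi\le N$ outside an event of probability $e^{-cN}$. The expectation is therefore at most
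$$
m_N+e^{C_0D-cN}=(1+o(1))m_N.
$$

Combining this with Lemma \ref{lem:prefactor} and \eqref{eq:net}, and adding the lower deviations, we find
$$
B_n(S)\le m_N\,\tau\,e^{D/r+o(1+a)},\qquad\frac Dr=\frac{8sa}\theta=\frac{a\,f((1-4\gamma)s)}{1-4\gamma}.
$$
Since $f$ is uniformly continuous, letting $\gamma\to0$ proves the upper bound and completes the proof of Theorem \ref{thm:main}. \qed

\section{Comparison with classical bounds}

Theorems \ref{thm:vc} and \ref{thm:devroye} count traces on the sample together with an auxiliary sample. So do the refinements in \cite{Catoni} and \cite{LLM}, which optimize the length of the auxiliary sample. All of them use more than $n$ points. Theorem \ref{thm:main} shows that, for moderate deviations, the critical number of points is $o(n)$, and it gives the loss to leading order when fewer are used.

The question comes from \eqref{eq:ivw}, but our proof does not rely on that inequality. Its derivation in \cite{IVW} applies a union bound to a subfamily that depends on the sample, a step that is not valid in general. Moreover, every infinite family has $m_n(S)\ge n+1$, so for such a family and $n\ge2$ the additive term makes the right side of \eqref{eq:ivw} exceed one. By Remark \ref{rem:threshold}, for $n^{-1/2}\ll\varepsilon\ll n^{-1/3}$ that term can be removed at the cost of a factor $1+o(1)$. One can then replace $m_n$ by $m_N$ exactly when $N\gg n^2\varepsilon^4$.

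The closest earlier result with a normal prefactor is due to Talagrand \cite{Talagrand}. Together with \eqref{eq:pack3}, it gives
$$
B_n(S)\le\frac C{\varepsilon\sqrt n}\Big(\frac{Cn\varepsilon^2}d\Big)^de^{-2n\varepsilon^2}
$$
for families of VC dimension $1\le d\le n\varepsilon^2$. This is the better tool when $d$ is fixed and $m_k(S)$ grows like $k^d$. When $d$ is comparable to $n\varepsilon^2$, however, the factor $C^d$ is much larger than the whole loss $e^{af(s)}$ found here. Conditioning on the number of sample points in a reference set, as in Lemma \ref{lem:prefactor}, is an idea used in \cite{Talagrand}.

Other parts of the proof also have antecedents. Up to normalization, the quantities $Z(V)$ and $\E\|\ell_{x_1}\cdots\ell_{x_n}\|$ are exponentials of maximal leakage and of Sibson's information, which were applied to generalization bounds in \cite{EGI}. Lemma \ref{lem:compare} compares a weak noisy channel with an erasure channel, in the spirit of \cite{PW}; see \cite{Hirche} for channel orders based on R\'enyi information. The count of cells in Lemma \ref{lem:zoom} resembles the separating trees of \cite{MV}. Bukh and Goaoc \cite{BG} used random set systems to show that a small value of the growth function at one scale is compatible with rapid growth at larger scales. Our construction exploits a similar effect.

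\section{Examples}

\subsection{Deviations of size $n^{-2/5}$}

For $\varepsilon=n^{-2/5}$, the critical number of points is $n^{2/5}$. With $N\sim n^{2/5}$, the best factor in \eqref{eq:R} tends to $e^4$. With $N\sim n^{1/2}$ it tends to $1$, and with $N\sim n^{3/10}$ it equals $\exp((4+o(1))n^{1/10})$.

\subsection{Deviations of size $n^{-1/3}$}

For $\varepsilon=n^{-1/3}$, the two regimes of Remark \ref{rem:threshold} meet. If $N\sim cn^{2/3}$ with $0<c<4$, then
$$
R\to\exp\Big(\frac8{\sigma^{-1}(c/4)}\Big)>1.
$$
For $c\ge4$, monotonicity and the example of a single set give $R\to1$. Thus the normal tail holds with no asymptotic loss if and only if $N\ge(4-o(1))n^{2/3}$.

\section{Discussion and open problems}

For $n\varepsilon^2\ll N\ll n\varepsilon$, Theorem \ref{thm:main} says that counting traces on only $N$ points replaces the exponent $D=2n\varepsilon^2$ by $D-(1+o(1))D^2/N$. No argument that uses only the value $m_N(S)$ can do better.

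The theorem does not cover $N\sim cD$ with $c$ fixed. There $\log R$ has order $D$, by monotonicity and the trivial bound $R\le1/\tau$, but the regions in our construction are no longer small. It would be interesting to find the limit of $(\log R)/D$ as a function of $c$, if it exists. Other natural problems are to describe the transition window around $N=4n\varepsilon$, where the main term of \eqref{eq:main} vanishes, and to find the corresponding trade-off for relative deviations.

\end{document}
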